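# Limits of Exact Partitioning of High-order Planted Models by Efficient Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when an efficient convex program returns the clusters of a high-order planted model exactly, with no rounding. Ke and Honorio proposed such a program, but its tensor nuclear norm constraint is NP-hard to evaluate. For tractable programs, we find a staircase in the ratio $p/q$ of the two hyperedge probabilities.

Take $r$ clusters of size $n/D$ in an $m$-uniform hypergraph, where $D\ge m$ is a fixed prime power and $r\in\{1,D\}$. Away from the steps, the Sum-of-Squares relaxation becomes exact at $n^{t/2+o(1)}$ hyperedges, where $t\ge2$ is the least integer with
$$\frac pq>\frac{D^m-r}{D^t-r}.$$
Degree $2m$ suffices, and we prove unconditionally that degree $n^{\Omega(1)}$ is needed to lower the exponent. For any number of clusters, of any size between $\sqrt n$ and a small multiple of $n$, we give a sufficient condition and a low-degree lower bound that agree up to a factor $n^{o(1)}$.

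## 1 Introduction

A high-order planted model hides $r$ clusters of size $k$ among $n$ vertices. A set of $m$ vertices becomes a hyperedge with probability $p$ if it lies in one cluster, and with probability $q<p$ otherwise. The maximum likelihood partition has the most hyperedges inside its clusters. A convex relaxation of this maximization is *exact* if its only solution is the planted partition. It then finds the clusters and proves that they are optimal.

Ke and Honorio [14] relax the problem with a tensor nuclear norm constraint. For fixed $m$, their theorem states that the relaxation is exact when
$$\frac{(p-q)^2}{p(1-q)}\gtrsim\frac{n}{k^{m-1}}.\tag{1}$$
Their aim is an efficient algorithm. However, the tensor nuclear norm is NP-hard to compute [9], so convexity does not provide one. This leaves open whether a tractable relaxation can attain (1), and how far it can go beyond it.

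In this paper we show that the answer can fall on either side of (1). For example, take $m=5$, five clusters of size $n/5$, and a fixed ratio $p/q$. Condition (1) asks for about $n^2$ hyperedges. The number needed by Sum-of-Squares (SoS), up to a factor $n^{o(1)}$, is as follows.

| $p/q$ | $(1,\,156/31)$ | $(156/31,\,26)$ | $(26,\,156)$ | $(156,\,\infty)$ |
|---|---|---|---|---|
| hyperedges | $n^{5/2}$ | $n^2$ | $n^{3/2}$ | $n$ |

Other polynomial-time algorithms find these clusters from $O(n\log n)$ hyperedges [24]. The staircase is therefore the price of exactness.

**Related Works.** For graphs, Chen and Xu [5] give sufficient and necessary conditions for the nuclear norm program, and Jones et al. [13] prove SoS lower bounds for the densest subgraph.

For hypergraphs, the closest work is that of Kim, Bandeira and Goemans [15], who analyze degree-four SoS for two clusters in an order-four Gaussian model. Gaudio and Joshi [11] analyze a semidefinite program with a different objective, built from pair counts. Computational limits of detection and estimation are studied in [6, 10, 18], and certificates for independent sets in [16]. To our knowledge, the thresholds for exactness below were not known.

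The exponents $t/2$ are familiar from the refutation of random constraint satisfaction problems. Allen, O'Donnell and Witmer [1] bound a predicate by a polynomial of degree $t$, and Kothari et al. [17] give matching SoS lower bounds. Those certificates have an additive error, whereas ours must have no error at the planted partition. Our main new step sends each hyperedge to its $t$-subsets, in a way that depends on the planted clusters and loses nothing on them. Its cost coincides with the lower bound given by Reed–Solomon codes.

We also use several known tools:

- the tensor projections of [14];
- spectral SoS certificates for tensors [3, 20];
- the Grigoriev–Schoenebeck construction [12, 21], in its form for linear codes [4, 23];
- quiet planting as evidence that certification is hard [2].

**Summary of our contributions.**

- We give a condition, valid for all $r,k,p,q$, under which a semidefinite program of polynomial size is exact (Theorem 1).
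- We prove an unconditional SoS lower bound, which determines the location and height of each step of the staircase (Theorem 2 and Corollary 1).
- We give a matching low-degree lower bound for clusters down to size $\sqrt n$ (Theorem 3). It concerns all relaxations, but it is evidence of hardness and not an unconditional bound on running time.

## 2 Preliminaries

### 2.1 Notations

The order $m\ge3$ is fixed and $n\to\infty$. Positive constants $C,c$ depend only on $m$, and on $\varepsilon$ where it appears. They may change from line to line. "With high probability" means with probability $1-o(1)$.

Tensors are written in calligraphic font. We use $\|\cdot\|$ for the Euclidean and matrix operator norms, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The *weight* of a vector is its number of nonzero coordinates.

We use the matrix Bernstein inequality [22]. Let $X_i$ be independent centered $N_1\times N_2$ matrices with $\|X_i\|\le L$. If $\sum_i\mathbb EX_iX_i^\top$ and $\sum_i\mathbb EX_i^\top X_i$ have norm at most $v$, then
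$$\mathbb P\Big\{\Big\|\sum_iX_i\Big\|\ge x\Big\}\le(N_1+N_2)\exp\Big(-\frac{x^2}{2v+2Lx/3}\Big).\tag{2}$$

### 2.2 High-order Planted Models and Their Relaxations

A *partition* consists of $r$ disjoint $k$-subsets of $[n]$, called clusters. The other vertices are unclustered. We assume $2m\le k\le n/2$ and put $D=n/k$.

**Definition 1 (High-order planted model [14]).** Fix a partition $V_1,\dots,V_r$. A nonempty set $S$ is *pure* if it lies in one cluster, and *mixed* otherwise. Put $Y^*_S=1$ for pure sets and $Y^*_S=0$ for mixed sets. For each $m$-set $e$ we observe an independent Bernoulli variable $A_e$, with mean $p$ if $e$ is pure and $q$ if it is mixed. Here $0<q<p\le1$.

**Definition 2 (Exact relaxation).** A *relaxation* is a compact convex set $K$, depending only on $n,m,r,k$, that contains the vector $(Y^*_e)_{|e|=m}$ of every partition. It is *exact* on $A$ if the planted vector is the unique maximizer of $\sum_eA_eY_e$ over $K$.

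**Classical models.** The case $r=1$ is the densest subhypergraph model. The case $r=D$ is the hypergraph stochastic block model.

**Remark on diagonal entries.** Ke and Honorio allow entries with repeated indices to be either zero or random. We set them to zero, so our algorithm ignores them. Random diagonal entries would add only an $O(1/k)$ fraction of terms to the comparisons that prove Theorems 2 and 3, and would not change either conclusion.

## 3 Thresholds for Efficient Exact Partitioning

Use variables $y_a=(y_{ia})_{i\in[n]}$ for $a\in[r]$. Partitions are the common zeros of
$$y_{ia}^2-y_{ia},\qquad y_{ia}y_{ib}\quad(a\ne b),\qquad \sum_iy_{ia}-k.\tag{3}$$
A *pseudo-expectation* of even degree $d$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of the polynomials (3).

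> **Algorithm 1: the relaxation $\mathrm{SoS}_d$, for $d\ge2m$**
>
> **Input:** $A$. **Output:** $(Y_e)_{|e|=m}$.
>
> Maximize $\sum_eA_eY_e$ over pseudo-expectations of degree $d$, where $Y_S=\tilde{\mathbb E}\sum_a\prod_{i\in S}y_{ia}$.

For fixed $d$ this is a semidefinite program of polynomial size. It does not use $p$ or $q$.

For $2\le t\le m$ define
$$\rho_t=\frac{R_m-1}{R_t-1},\qquad R_j=\begin{cases}\binom nj\big/\binom kj,&r=1,\\[2pt]\binom{n-1}{j-1}\big/\binom{k-1}{j-1},&r\ge2.\end{cases}$$
Then $\rho_m=1$ and $\rho_t\le CD^{m-t}$. In both classical models,
$$\rho_t=\big(1+O(1/k)\big)\frac{D^m-r}{D^t-r}.$$
Finally, put
$$\Lambda=\min_{2\le t\le m}\Big[(D^{m-t}-1)\,qk^m+k^{t/2}\sqrt{1+qn^{m-t/2}}\Big].\tag{4}$$

**Theorem 1.** *Suppose that, for some $2\le t\le m$,*
$$(p-\rho_tq)\,k^m\ \ge\ C(\log n)^2\,k^{t/2}\sqrt{1+qn^{m-t/2}+pk^{m-t/2}}.\tag{5}$$
*Then $\mathrm{SoS}_{2m}$ is exact with probability $1-O(1/n)$. In particular, this holds if $(p-q)k^m\ge C\Lambda\log^4n$.*

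**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $2\le t<m$. Let $F$ be a prime power with $m\le F\le D$, and put $s=\min(r,F)$. Suppose that*
$$\frac pq\le(1-\varepsilon)\frac{F^m-s}{F^t-s},\qquad qn^m\le k^{(t+1)/2-\varepsilon},\qquad pk^m\to\infty.$$
*Then, with high probability, $Y^*$ is not optimal for $\mathrm{SoS}_d$ for any $d\le k^{\varepsilon/(3m)}$.*

*When $t=m-1$, the condition $F\ge m$ can be replaced by the condition that $F\ge3$ or $m$ is even.*

Applying Theorem 1 at level $t$, and Theorem 2 at level $t-1$ with $F=D$, gives the staircase.

**Corollary 1.** *Fix a prime power $D\ge m$ and $r\in\{1,D\}$. Fix $p/q>1$, different from the numbers $(D^m-r)/(D^j-r)$ for $2\le j\le m$. Let $t\ge2$ be the least integer with $p/q>(D^m-r)/(D^t-r)$. With high probability:*

1. *If $qn^m\ge n^{t/2}\log^5n$, then $\mathrm{SoS}_{2m}$ is exact.*
2. *If $n\le qn^m\le n^{t/2-\varepsilon}$, then $\mathrm{SoS}_d$ is not exact for any $d\le n^\delta$, where $\delta>0$ does not depend on $n$.*

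For $t=2$ the second range is empty. In that case isolated vertices already prevent recovery when $qn^m\le n$.

**Theorem 3.** *There is $c_m>0$ with the following property. Fix $\varepsilon\in(0,1/2)$, and suppose that*
$$\sqrt n\le k\le c_mn,\qquad n^{1-m}\le q\le\tfrac12,\qquad (p-q)k^m\le n^{-\varepsilon}\Lambda.$$
*Let $\mathbb P_0$ be the law of $A$ for a fixed planted partition. There is a law $\mathbb P_1$ such that:*

1. *Under $\mathbb P_1$, with high probability, another partition has more hyperedges inside its clusters.*
2. *Uniformly over polynomials $f(A)$ of degree at most $n^{\varepsilon/(2m)}$,*
$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

Any relaxation that is exact with high probability distinguishes $\mathbb P_0$ from $\mathbb P_1$: one checks whether it returns the fixed partition. An efficient exact relaxation in this regime would therefore solve a testing problem on which all low-degree polynomials fail.

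**Remark on rates.** Take $q=1/2$ and $k\ge\sqrt n$. The threshold $(p-q)k^m\approx\Lambda$ becomes
$$(p-q)^2\approx n^{m/2}/k^m.$$
For $m=3$ this improves (1) by a factor $k/\sqrt n$, up to logarithms. For $m\ge4$, the rate (1) lies below this threshold by a factor $n^{m/2-1}/k$. For every $m\ge5$, Corollary 1 also gives sparse models that satisfy (1) and on which SoS of degree $n^\delta$ fails unconditionally.

The steps persist when $D\to\infty$, for every $r$. Let $t<m$, let $p/q=\kappa D^{m-t}$ with $\kappa$ fixed, and suppose that
$$n^{t/2}D^t\log^5n\le qn^m\le k^{(t+1)/2-\varepsilon}.$$
Theorem 1 gives exactness for $\kappa>1$. Theorem 2, with a prime $F=(1-o(1))D$, gives failure for $\kappa<1$.

### 3.1 Technical Lemmas

The first lemma reduces order $m$ to order $t$. Its coupling is an instance of Efron's monotonicity for log-concave sequences [7].

**Lemma 1.** *Let $2\le t\le m$ and $L=\binom km/\binom kt$. For each $m$-set $e$ there is a probability distribution $w(e,\cdot)$ on its $t$-subsets such that:*

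1. *If $e$ is mixed, then $w(e,\cdot)$ is supported on mixed sets.*
2. *The load $\sum_ew(e,T)$ equals $L$ for pure $T$, and is at most $\rho_tL$ for mixed $T$.*

*Proof.* Consider a universe with two parts, of sizes $N_1,N_2\ge a\ge b\ge1$. Call a set *admissible* if it meets the second part. We first couple a uniform admissible $a$-set with a uniform admissible $b$-set contained in it.

Let $J_a$ count the elements of a uniform admissible $a$-set that lie in the second part. Then
$$\mathbb P\{J_a=j\}\propto\binom{N_1}{a-j}\binom{N_2}{j}\mathbf 1[j\ge1].$$
The sequences $\binom{N_1}{i}$ and $\binom{N_2}{j}\mathbf 1[j\ge1]$ are log-concave. Hence the likelihood ratio of $J_a$ to $J_b$ is nondecreasing, and so is that of $a-J_a$ to $b-J_b$. The quantile coupling therefore satisfies
$$J_b\le J_a\le J_b+a-b.$$
From the $a$-set, keep $J_b$ uniformly chosen elements of the second part and $b-J_b$ of the first. By symmetry within the parts, the result is a uniform admissible $b$-set.

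For pure $e$, let $w(e,\cdot)$ be uniform. Each pure $T$ then has load $L$.

If $r=1$, define $w$ on mixed sets by the coupling, with first part $V_1$ and $(a,b)=(m,t)$. Each mixed $T$ has load
$$\frac{\binom nm-\binom km}{\binom nt-\binom kt}=\rho_tL.$$

If $r\ge2$, choose a uniform root $i$ in the mixed set $e$, and keep it. If $i$ lies in a cluster $V$, apply the coupling to $e\setminus\{i\}$, with parts $V\setminus\{i\}$ and $[n]\setminus V$ and sizes $(m-1,t-1)$. The root $i$ contributes to each mixed $T\ni i$ the load
$$\frac1m\cdot\frac{\binom{n-1}{m-1}-\binom{k-1}{m-1}}{\binom{n-1}{t-1}-\binom{k-1}{t-1}}=\frac{\rho_tL}{t}.$$
If $i$ is unclustered, keep $t-1$ further vertices uniformly. The contribution is then $(R_m/R_t)L/t\le\rho_tL/t$. Summing over the $t$ possible roots in $T$ completes the proof. ∎

Let $P=\frac1k\sum_a\mathbf 1_{V_a}\mathbf 1_{V_a}^\top$ and $P^\perp=I-P$. The next lemma replaces the nuclear norm subgradient inequality used in [14].

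**Lemma 2.** *Let $\mathcal Z$ be a tensor of order $t\in[2,m]$ with independent entries. Suppose that each entry is a sum of independent centered variables of absolute value at most one. Suppose also that its variance is at most $b_1$ if its index set is pure, and at most $b_0$ otherwise. Put*
$$\nu=1+b_0n^{t/2}+b_1k^{t/2}.$$
*With probability $1-O(1/n)$, the following holds for every pseudo-expectation of degree $2m$ and every $a$. If $w_1,\dots,w_t\in\{y_a,Py_a,P^\perp y_a\}$ and at least two of them equal $v=P^\perp y_a$, then*
$$\tilde{\mathbb E}\langle\mathcal Z,w_1\otimes\dots\otimes w_t\rangle\le C\sqrt\nu\,(\log n)^2\,k^{t/2-1}\,\tilde{\mathbb E}\|v\|^2.$$

*Proof.* There are boundedly many orderings of the modes, so we may assume $w_1=w_t=v$. Modulo (3),
$$\|Py_a\|^2+\|v\|^2=\|y_a\|^2=k.$$
Thus, in a product of at most $m$ of these squared norms, replacing a factor by $k$ can only increase the pseudo-expectation.

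Let $X$ be a matrix of distinct entries of $\mathcal Z$, whose variances sum to at most $\nu$ in each row and column. By (2),
$$\mathbb P\{\|X\|\ge x\sqrt\nu\}\le2n^te^{-x/3}\qquad(x\ge1).\tag{6}$$

*Even order $t=2h$.* The square unfolding $X$ satisfies (6). Put $u=w_1\otimes\dots\otimes w_h$ and $u'=w_{h+1}\otimes\dots\otimes w_t$. Then
$$\tilde{\mathbb E}\,u^\top Xu'\le\tfrac12\|X\|\,\tilde{\mathbb E}\big(\|u\|^2+\|u'\|^2\big)\le\|X\|\,k^{h-1}\,\tilde{\mathbb E}\|v\|^2.$$

*Odd order $t=2h+1$.* Let $Z_i$ be the $n^h\times n^h$ unfolding of the slice with first index $i$. Put $u=w_2\otimes\dots\otimes w_{h+1}$ and $u'=w_{h+2}\otimes\dots\otimes w_t$. Define symmetric matrices
$$H_i\big((\alpha,\beta'),(\alpha',\beta)\big)=Z_i(\alpha,\beta)Z_i(\alpha',\beta'),\qquad H=\sum_iH_i.$$
Then $\sum_i(u^\top Z_iu')^2=(u\otimes u')^\top H(u\otimes u')$. The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$ gives
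$$\tilde{\mathbb E}\sum_iv_i\,u^\top Z_iu'\le\|H\|^{1/2}k^{t/2-1}\,\tilde{\mathbb E}\|v\|^2.$$

It remains to bound $\|H\|$. Its diagonal entries are squared norms of fibers of $\mathcal Z$. By (6), they are all at most $C\nu\log^2n$ with probability $1-O(1/n)$.

Let $G_i$ be the off-diagonal part of $H_i$. These matrices are independent and centered. Since $H_i$ is a column permutation of $Z_i\otimes Z_i^\top$, we have $\|G_i\|\le2\|Z_i\|^2$. By independence of the entries, $\mathbb EG_i^2$ is diagonal, and its entry at $(\alpha,\beta')$ is at most
$$\Big(\sum_\beta\operatorname{Var}Z_i(\alpha,\beta)\Big)\Big(\sum_{\alpha'}\operatorname{Var}Z_i(\alpha',\beta')\Big).$$
Each factor is at most $b_0n^h+b_1k^h\mathbf 1[i\in V]$, for a cluster $V$ that does not depend on $i$. As a vector indexed by $i$, each factor therefore has norm at most $\nu$. Hence $\|\sum_i\mathbb EG_i^2\|\le\nu^2$.

Replace $G_i$ by zero when $\|Z_i\|>C\sqrt\nu\log n$. By (6), with probability $1-O(1/n)$ no replacement occurs. The replacement changes each mean by at most $\nu/n$ in norm, and does not increase $\mathbb EG_i^2$. Applying (2) to the recentered matrices gives $\|H\|\le C\nu\log^3n$ with probability $1-O(1/n)$. ∎

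### 3.2 Proof of Theorem 1

Fix a feasible $\tilde{\mathbb E}$. Write $\chi_S=\sum_a\prod_{i\in S}y_{ia}$. For nonempty $T\subseteq S$ with $|S|\le m$, the polynomials $\chi_S$, $\chi_T-\chi_S$ and $1-\chi_T$ equal their own squares modulo (3). With the size constraints, this gives
$$0\le Y_S\le Y_T\le1,\qquad \sum_{|S|=j}Y_S=r\binom kj\quad(1\le j\le m).\tag{7}$$

Let $\Delta$ be the average of $1-Y_T$ over pure $t$-sets. If $\Delta=0$, then $Y$ vanishes on mixed $t$-sets by (7). Every mixed $m$-set contains a mixed $t$-set, so (7) then gives $Y_e=Y^*_e$ for all $e$. It suffices to show that the objective is smaller than at $Y^*$ whenever $\Delta>0$.

Put $\mathcal Y=\tilde{\mathbb E}\sum_ay_a^{\otimes t}$ and $\mathcal Y^*=\sum_a\mathbf 1_{V_a}^{\otimes t}$. Both have entries in $[0,1]$ summing to $rk^t$. By (7), the average of $1-Y_S$ over pure sets of any given size at most $t$ is at most $\Delta$. Therefore
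$$\|\mathcal Y-\mathcal Y^*\|_1\le2rk^t\Delta,\qquad \sum_a\tilde{\mathbb E}\|P^\perp y_a\|^2=\frac1k\sum_b\sum_{i,j\in V_b}(1-Y_{\{i,j\}})\le rk\Delta.\tag{8}$$

**Reduction to order $t$.** Define a tensor $\mathcal B$ whose entry at each ordering of a $t$-set $T$ is $\frac1{t!}\sum_eA_ew(e,T)$. Its entries with repeated indices are zero. By (7),
$$\sum_eA_eY_e\le\langle\mathcal B,\mathcal Y\rangle.$$
By part 1 of Lemma 1, equality holds at the planted partition. Thus
$$\sum_eA_e(Y_e-Y_e^*)\le\langle\mathbb E\mathcal B,\mathcal Y-\mathcal Y^*\rangle+\langle\mathcal B-\mathbb E\mathcal B,\mathcal Y-\mathcal Y^*\rangle.\tag{9}$$

**The mean.** Put $b_1=pL/t!$ and $b_0=\rho_tqL/t!$, so that $b_0<b_1$ by (5). On distinct indices, $\mathbb E\mathcal B$ equals $b_1$ at pure sets and is at most $b_0$ at mixed sets. By (7), the mass that $Y$ loses on pure $t$-sets equals its mass on mixed $t$-sets. Hence
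$$\langle\mathbb E\mathcal B,\mathcal Y-\mathcal Y^*\rangle\le-(p-\rho_tq)\binom kmr\Delta.\tag{10}$$

**The noise.** Split $\mathcal B-\mathbb E\mathcal B$ into $m!/(m-t)!$ tensors, according to the positions that the $t$ indices occupy in the increasing ordering of $e$. In each piece $\mathcal Z$, a variable $A_e$ affects only one entry. So $\mathcal Z$ satisfies the hypotheses of Lemma 2, with
$$\nu\le C(1+qn^{m-t/2}+pk^{m-t/2}).$$

Expand $(P+P^\perp)^{\otimes t}$, and let $\mathcal Q$ be the sum of the terms with at most one factor $P^\perp$. This is an orthogonal projection that fixes $\mathcal Y^*$, so
$$\langle\mathcal Z,\mathcal Y-\mathcal Y^*\rangle=\langle\mathcal Q\mathcal Z,\mathcal Y-\mathcal Y^*\rangle+\langle\mathcal Z,(I-\mathcal Q)\mathcal Y\rangle.\tag{11}$$
Grouping the other terms by their first two factors $P^\perp$ gives
$$I-\mathcal Q=\sum_{j<l}P^{\otimes(j-1)}\otimes P^\perp\otimes P^{\otimes(l-j-1)}\otimes P^\perp\otimes I^{\otimes(t-l)}.$$
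By Lemma 2 and (8), the second term of (11) is at most $C\sqrt\nu(\log n)^2k^{t/2}r\Delta$.

For the first term, write
$$\mathcal Q=\sum_jP^{\otimes(j-1)}\otimes I\otimes P^{\otimes(t-j)}-(t-1)P^{\otimes t}.$$
Applied to $\mathcal Z$, each operator in the sum produces zeros or averages of $k^{t-1}$ entries. The operator $P^{\otimes t}$ averages these further. The scalar case of (2) and a union bound give, with probability $1-O(1/n)$,
$$\|\mathcal Q\mathcal Z\|_\infty\le Ck^{1-t}\big(1+\sqrt{b_1k^{t-1}}\big)\log n.$$
Since $t\ge2$, we have $k\big(1+\sqrt{b_1k^{t-1}}\big)\le2k^{t/2}\sqrt\nu$. By (8), the first term of (11) obeys the same bound as the second.

These events do not depend on $\tilde{\mathbb E}$. On them, (9) is at most
$$\Big[-(p-\rho_tq)\binom km+C\sqrt\nu(\log n)^2k^{t/2}\Big]r\Delta,$$
which is negative for $\Delta>0$ under (5).

For the last assertion, put $G=(p-q)k^m$ and let $t$ attain the minimum in (4). We have
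$$\rho_t-1\le C(D^{m-t}-1),\qquad pk^{m-t/2}\le qn^{m-t/2}+Gk^{-t/2}.$$
So the left side of (5) is at least $G-C\Lambda$, and the right side is at most $C(\log n)^2(\Lambda+\sqrt{G\Lambda})$. Thus (5) holds once $G$ is a large enough multiple of $\Lambda\log^4n$. ∎

### 3.3 Proof of Theorem 2

Let $\mathbb F$ be the field with $F$ elements. We need a linear code $\mathsf C\subset\mathbb F^m$ of dimension $t$ that contains the constant words, and whose nonzero dual words have weight at least $t+1$. For $F\ge m$, evaluate the polynomials of degree less than $t$ at $m$ distinct points. For $t=m-1$, we may instead take the kernel of a linear form whose coefficients are nonzero and sum to zero. Such a form exists if $F\ge3$ or $m$ is even.

**Encoding partitions.** Arrange $s$ planted clusters and $(F-s)k$ unclustered vertices in an array $[k]\times\mathbb F$, with each of these clusters forming a column. Name the $s$ clusters by distinct elements of $\mathbb F$.

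Given $z\in\mathbb F^k$, assign vertex $(v,u)$ to the cluster named $z_v+u$, and leave it unclustered if there is none. Vertices outside the array keep their planted assignment. Every $z$ gives a partition, so the polynomials (3) vanish identically as functions of $z$.

Call a hyperedge *transversal* if it has the form $\{(v_j,u_j)\}_{j\le m}$ with $v_1<\dots<v_m$. Write $u_e=(u_j)_j$ and $z_e=(z_{v_j})_j$. We will construct a pseudo-expectation under which $z_e+u_e$ is uniform on $\mathsf C$ for almost every transversal hyperedge.

The expected number of transversal hyperedges on $m$ given rows is $\theta=sp+(F^m-s)q$. Since $s\le F^t/2$, the hypothesis on $p/q$ gives
$$(1+\varepsilon/2)F^tp\le\theta\le2F^mq.\tag{12}$$
In particular, $\theta k^m\le2k^{(t+1)/2-\varepsilon}$.

**Expansion.** The *excess* of a family of $\ell$ transversal hyperedges is $m\ell$ minus the number of rows it meets. List its $m\ell$ rows and choose the positions that repeat an earlier row. This shows that, for $m\ell\le k$, the expected number of families with excess at least $x$ is at most
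$$(2^m\theta k^m)^\ell(m\ell/k)^x.\tag{13}$$
For $x=(t+1-\varepsilon)\ell/2$, this is at most $(C\ell^{m/2}k^{-\varepsilon/2})^\ell$. Put $\ell_0=k^{\varepsilon/(2m)}$. With high probability, every family of size $\ell\le\ell_0$ has excess at most $(t+1-\varepsilon)\ell/2$. Assume this from now on.

A *derivation* of $\gamma\in\mathbb F^k$ is an expression $\gamma=\sum_ec_e$ over at most $\ell_0$ distinct transversal hyperedges. Here $c_e$ is a nonzero word of $\mathsf C^\perp$ placed on the rows of $e$. The empty sum derives zero.

If a derivation uses $\ell$ hyperedges, the number of rows lying in exactly one support is at least
$$(t+1)\ell-2\cdot\text{excess}\ge\varepsilon\ell.$$
Thus $\ell\le\operatorname{weight}(\gamma)/\varepsilon$.

For large $k$ we have $2d/\varepsilon\le\ell_0$. A vector of weight at most $d$ then has at most one derivation, because the difference of two would be a nonempty derivation of zero. Similarly, the sum or difference of the derivations of two such vectors is again a derivation.

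**The pseudo-expectation.** Fix a nontrivial additive character $\psi$ of $\mathbb F$. For $\gamma$ of weight at most $d$, define
$$\tilde{\mathbb E}\,\psi(\gamma\cdot z)=\begin{cases}\psi\big(-\sum_ec_e\cdot u_e\big),&\text{if }\gamma=\sum_ec_e\text{ is a derivation},\\0,&\text{if }\gamma\text{ has no derivation}.\end{cases}$$
The linear extension commutes with complex conjugation and sends $1$ to $1$.

Call two vectors of weight at most $d/2$ equivalent if their difference has a derivation. By the preceding paragraph this is an equivalence relation, and the displayed phases multiply when derivations are added. Choose a representative $\gamma_E$ of each class $E$. For $f=\sum_\gamma\hat f(\gamma)\psi(\gamma\cdot z)$, supported on weights at most $d/2$,
$$\tilde{\mathbb E}|f|^2=\sum_E\Big|\sum_{\gamma\in E}\hat f(\gamma)\,\tilde{\mathbb E}\,\psi\big((\gamma-\gamma_E)\cdot z\big)\Big|^2\ge0.$$
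A polynomial of degree $j$ in $y$ is a combination of characters of weight at most $j$. We have therefore defined a feasible point of $\mathrm{SoS}_d$.

**Its value.** Call a transversal hyperedge $e$ *spoiled* if some vector supported on its rows has a derivation that uses other hyperedges. Their number $\ell$ is at most $m/\varepsilon$. Every row in the supports of their dual words either belongs to $e$ or lies in at least two of these supports. Together with $e$, they therefore have excess at least $(t+1)\ell/2$. By (13), the expected number of spoiled hyperedges is $O(\theta k^{m-\varepsilon})$.

If $e$ is not spoiled, the derivable vectors on its rows are exactly the words of $\mathsf C^\perp$. By Fourier inversion, $z_e+u_e$ is uniform on $\mathsf C$ under $\tilde{\mathbb E}$. Exactly $s$ codewords put all of $e$ in one cluster, so $Y_e=sF^{-t}$.

Since $pk^m\to\infty$, with high probability the transversal hyperedges contribute at least
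$$(1-o(1))\,sF^{-t}\theta\binom km\ge(1+\varepsilon/2-o(1))\,sp\binom km,$$
where we used (12). The $s$ planted clusters in the array contain $(1+o(1))sp\binom km$ hyperedges. The other planted clusters contribute equally to both solutions, and all remaining contributions to ours are nonnegative. Hence $Y^*$ is not optimal. ∎

### 3.4 Proof of Theorem 3

We plant one additional, denser cluster without changing any $t$-wise marginal.

**Choosing $t$.** Put $M=qn^m\ge n$, and define
$$\mu_j=MD^{-j},\qquad \sigma_j=\sqrt{\mu_jn^{j/2}}=k^{j/2}\sqrt{Mn^{-j/2}}.$$
Let $t$ be the largest $j\in[2,m-1]$ with $\mu_j\ge n^{j/2}$, or $t=1$ if there is none. We claim that
$$\Lambda\le3\min(\mu_t,\sigma_{t+1}).\tag{14}$$

If $M\ge n^{j/2}$, term $j$ of (4) is at most $\mu_j\mathbf 1[j<m]+\sqrt2\sigma_j$. For $t\ge2$, term $t$ gives $\Lambda\le3\mu_t$. For $t=1$, term $2$ gives $\Lambda\le3\sigma_2\le3\mu_1$.

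If $M\ge n^{(t+1)/2}$, term $t+1$ and the maximality of $t$ give $\Lambda\le3\sigma_{t+1}$. Otherwise $\mu_t\le\sigma_{t+1}$, because
$$(\mu_t/\sigma_{t+1})^2=MD^{1-t}n^{-(t+1)/2}.\tag{15}$$
This proves (14).

**The alternative law.** Put $\alpha=1/(2D)$, which is small when $c_m$ is small. Let $\pi$ be the law of $m$ independent Bernoulli$(\alpha)$ bits. Define a signed measure $\tau$ on $\{0,1\}^m$ by the moments
$$\int\prod_{i\in T}x_i\,d\tau=\alpha^{\min(|T|,t)}\qquad(T\subseteq[m]).$$
Write $|x|$ for the weight of $x$. Inclusion–exclusion gives
$$\tau(x)=\begin{cases}\alpha^t,&|x|=m,\\0,&t\le|x|<m,\\\alpha^{|x|}(1+O(\alpha)),&|x|<t.\end{cases}$$
So $\tau$ is a probability law. It is $t$-wise independent and makes the all-one word as likely as possible, an extremal problem studied in [19].

Put $h=\tau/\pi-1$. Then $h\ge-1$ and $h(\mathbf 1)=\alpha^{t-m}-1$, and $h\le C$ elsewhere. The moments of $\tau-\pi$ vanish up to order $t$, and all lie in $[0,\alpha^t]$. Inclusion–exclusion on $S\subseteq[m]$ therefore gives
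$$\mathbb E_\pi[h\mid x_S]=0\ \text{ if }|S|\le t,\qquad \big|\mathbb E_\pi[h\mid x_S]\big|\le C\alpha^{t-|x_S|}\ \text{ for all }S.\tag{16}$$

Set
$$\Gamma=n^{-\varepsilon/2}\Lambda,\qquad \lambda=\frac{\Gamma}{q\alpha^{t-m}k^m}=\frac{\Gamma}{2^{m-t}\mu_t}.$$
Let $p_e\in\{p,q\}$ be the mean of $A_e$ under $\mathbb P_0$. To sample $\mathbb P_1$, draw independent Bernoulli$(\alpha)$ bits $x_1,\dots,x_n$. Then draw the $A_e$ independently, with means
$$p_e+\lambda q\,h(x_e).$$
By (14), $\lambda=o(1)$. Term $m$ of (4) and $k\ge\sqrt n$ give $\Lambda\le k^m$. Hence $p\le1/2+o(1)$, and all these means lie in $[0,1]$.

**Part 1.** Let $U=\{i:x_i=1\}$. By Chernoff's bound, with high probability $k/4\le|U|\le k$ and $|U\cap V_a|\le k/8$ for every $a$. Condition on such a $U$. It contains at least $c_0k^m$ mixed $m$-sets, where $c_0>0$ depends only on $m$.

Swap each vertex of $U\setminus V_1$ with a distinct vertex of $V_1\setminus U$. This gives a partition with $U$ inside one cluster. Equally many $m$-sets become pure and cease to be pure, at most $2k^m$ of each kind. Every mixed $m$-subset of $U$ becomes pure, and no subset of $U$ ceases to be pure.

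The expected gain in the objective is therefore at least
$$c_0\Gamma-2k^m(p-q+C\lambda q)\ge(c_0-2n^{-\varepsilon/2}-C\alpha)\Gamma\ge c_0\Gamma/2,$$
for $c_m$ small and $n$ large. The variance of the gain is at most $C(qk^m+\Gamma)$.

Every term of (4) is at least $\sqrt{k(1+qk^m)}$. Hence $\Gamma\ge n^{1/4-\varepsilon/2}\sqrt{1+qk^m}$. By Chebyshev's inequality, the gain is positive with high probability.

**Part 2.** For families $E$ of $m$-sets, the polynomials
$$\phi_E=\prod_{e\in E}\frac{A_e-p_e}{\sqrt{p_e(1-p_e)}}$$
form an orthonormal basis under $\mathbb P_0$. By Cauchy–Schwarz, it suffices to show that $\sum(\mathbb E_1\phi_E)^2=o(1)$, where the sum is over $1\le|E|\le n^{\varepsilon/(2m)}$.

Let $|E|=\ell$. Since $p_e(1-p_e)\ge q/3$,
$$(\mathbb E_1\phi_E)^2\le(3\lambda^2q)^\ell\Big(\mathbb E\prod_{e\in E}h(x_e)\Big)^2.$$
Call a vertex *shared* if it lies in at least two members of $E$. Suppose that there are $v$ shared vertices, with degrees $d_i$ summing to $b$.

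Integrate out the other vertices. By (16), the expectation vanishes unless each member of $E$ has at least $t+1$ shared vertices. In that case
$$b-v\ge b/2\ge(t+1)\ell/2,$$
and (16) gives
$$\Big|\mathbb E\prod_{e\in E}h(x_e)\Big|\le C^\ell\alpha^{t\ell}\prod_{i\text{ shared}}\mathbb E\,\alpha^{-d_ix_i}\le C^\ell\alpha^{t\ell+v-b}.$$

There are at most $n^{m\ell-b+v}(m\ell)^{m\ell}$ families with these parameters. Together they contribute at most
$$(C\ell^m\lambda^2MD^{-2t})^\ell\,(n/D^2)^{v-b}.$$
We have $n/D^2=k^2/n\ge1$. By (14) and (15), the contribution is therefore at most
$$\big(C\ell^m\lambda^2\mu_t^2/\sigma_{t+1}^2\big)^\ell\le(C\ell^mn^{-\varepsilon})^\ell.$$
There are at most $(m\ell)^2$ pairs $(b,v)$. Summing over them and over $\ell\le n^{\varepsilon/(2m)}$ gives $O(n^{-\varepsilon/2})$. ∎

## 4 Concluding Remarks

Exactness of a tractable relaxation depends on which order $t$ of the hypergraph it can use. Lower orders need fewer hyperedges, but passing to order $t$ costs a factor $\rho_t$ in the ratio $p/q$. In the classical models covered by Corollary 1, this tradeoff is optimal for Sum-of-Squares, including the constants that locate the steps.

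Three questions remain open.

- Outside the range of Theorem 2, our lower bound is a low-degree statement. An SoS lower bound along the whole threshold (4) would be a hypergraph counterpart of [13].
- For small $D$, the required codes need not exist, and the lower steps may move.
- For $k<\sqrt n$, Theorem 1 still applies, but we do not expect it to be tight. Subgraph counts become useful in that range [6, 8].

## References

[1] S. Allen, R. O'Donnell, D. Witmer. How to refute a random CSP. FOCS, 2015.

[2] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.

[3] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[4] A. Bhaskara, M. Charikar, V. Guruswami, A. Vijayaraghavan, Y. Zhou. Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. SODA, 2012.

[5] Y. Chen, J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. arXiv:1402.1267.

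[6] A. Dhawan, C. Mao, A. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.

[7] B. Efron. Increasing properties of Pólya frequency functions. Ann. Math. Statist., 1965.

[8] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. STOC, 2010.

[9] S. Friedland, L.-H. Lim. Nuclear norm of higher-order tensors. Math. Comp., 2018.

[10] D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

[11] J. Gaudio, N. Joshi. Community detection in the hypergraph SBM: exact recovery given the similarity matrix. COLT, 2023.

[12] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci., 2001.

[13] C. Jones, A. Potechin, G. Rajendran, J. Xu. Sum-of-squares lower bounds for densest $k$-subgraph. STOC, 2023.

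[14] C. Ke, J. Honorio. Exact partitioning of high-order planted models with a tensor nuclear norm constraint. arXiv:2006.11666.

[15] C. Kim, A. Bandeira, M. Goemans. Community detection in hypergraphs, spiked tensor models, and sum-of-squares. SampTA, 2017.

[16] P. Kothari, A. Louis, R. Paul, P. Raghavendra. Improved certificates for independence number in semirandom hypergraphs. arXiv:2603.08693.

[17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[18] Y. Luo, A. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. arXiv:2005.10743.

[19] R. Peled, A. Yadin, A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. Random Structures Algorithms, 2011.

[20] A. Potechin, D. Steurer. Exact tensor completion with sum-of-squares. COLT, 2017.

[21] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. FOCS, 2008.

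[22] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[23] M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. STOC, 2009.

[24] Q. Zhang, V. Tan. Exact recovery in the general hypergraph stochastic block model. IEEE Trans. Inform. Theory, 2023.
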